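\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{lmodern}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{cor}[definition]{Corollary}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\md}{\mathsf{md}}
\newcommand{\bc}{\bar{\mathbf{c}}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\textbf{Plurality Consensus with a Constant Number of Undecided States}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \emph{Plurality Consensus}, $n$ anonymous agents, each holding one of $k$ colors,
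must all adopt the color that is initially most frequent. We work in the synchronous
gossip model on the complete graph, where each agent reads one random agent per round.
The Undecided-State Dynamics uses $k+1$ states, and its convergence time is governed by
the \emph{monochromatic distance} $\md(\bc)\le k$ of the initial configuration.
Becchetti et al.\ conjectured that no dynamics with $\log k+O(1)$ bits of memory is
faster. This is known to fail when every color is given several states.

We determine how much can be gained with $k+O(1)$ states, for rules that treat the
colors symmetrically and never invent one. The best possible worst-case speed-up is
$2^{\Theta(\sqrt{\log n})}$.

First, every such dynamics needs $k/2^{O(\sqrt{\log n})}$ rounds from any nearly uniform
configuration, even if its transition probabilities depend on $n$ and $k$. If they do
not, then it needs $\md(\bc)/2^{O(\sqrt{\log n})}$ rounds from \emph{every}
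configuration, unless it loses all pluralities of size $o(n^{2/3})$.

Second, we construct a dynamics with $k+4$ states, and probabilities depending on $n$,
that converges in $O\big((1+\md(\bc)/2^{\Omega(\sqrt{\log n})})\log^3 n\big)$ rounds
with high probability, for $k\le n^{2/5}$ and any constant multiplicative bias. More
undecided states make the constant in the exponent as large as desired. In this range,
therefore, such rules achieve polylogarithmic time with $k+O(1)$ states if and only if
$\log k=O(\sqrt{\log n})$.

\bigskip
\noindent\textbf{Keywords.} Gossip Algorithms, Plurality Consensus, Lower Bounds,
State Complexity.
\end{abstract}

\section{Introduction}

An instance of \emph{Plurality Consensus} consists of $n$ anonymous agents and an
assignment of a color from $[k]$ to each of them. It is described by the vector
$\bc=\langle\bar c_1,\dots,\bar c_k\rangle$ of community sizes, sorted so that
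$\bar c_1\ge\dots\ge\bar c_k$. The agents have to reach the \emph{target} configuration,
in which all of them hold color $1$, with high probability
(\emph{w.h.p.}).\footnote{That is, with probability $1-n^{-\Omega(1)}$. Logarithms are
in base $2$.} In the gossip model that we consider, rounds are synchronous, and in each
round every agent reads the state of one random agent.

Storing a color takes $k$ states. The \emph{Undecided-State Dynamics}
\cite{AAE,PVV} adds one more: an agent that sees a color different from its own becomes
undecided, and an undecided agent copies the next color that it sees. Becchetti,
Clementi, Natale, Pasquale and Silvestri \cite{BCNPS} related its speed to the
\emph{monochromatic distance}
\[
\md(\bc)=\sum_{i=1}^k\left(\frac{\bar c_i}{\bar c_1}\right)^2 .
\]
For $k$ up to suitable roots of $n$, they proved that it takes $\Omega(\md(\bc))$
rounds, and that $O(\md(\bc)\log n)$ rounds suffice if
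$\bar c_1\ge(1+\alpha)\bar c_2$ for a constant $\alpha>0$. They conjectured that
$\md(\bc)$ is a lower bound for every dynamics with $\log k+\Theta(1)$ bits of memory.

Berenbrink et al.\ \cite{BFGK} and Ghaffari and Parter \cite{GP} refuted the conjecture
with protocols that run in polylogarithmic time. However, each extra bit \emph{doubles}
the number of states. The dynamics that motivated \cite{BCNPS} \emph{add} a few states
to the $k$ necessary ones, and for these the question remained open. To our knowledge,
no dynamics with $k+O(1)$ states was known to take $o(k)$ rounds in the worst case,
and polylogarithmic time had not been ruled out.

\medskip\noindent\textbf{Our Contributions.}
We study all dynamics that have one state per color and $s$ undecided states, treat the
colors symmetrically, and obtain colors only by copying (Definition~\ref{def:dyn}). The
rule may be randomized, and it may use the undecided states in any way. It is
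\emph{fixed} if its probabilities depend on neither $n$ nor $k$.

\smallskip
\emph{Lower bound.} For every constant $s$ there is a constant $H$ such that, from every
initial configuration, every such dynamics needs
\[
2^{-O(\sqrt{\log n})}\cdot\sum_{i=1}^k\left(\frac{\bar c_i}{\bar c_1}\right)^H
\]
rounds with probability $1-o(1)$ (Theorem~\ref{thm:lower}). When all communities have
comparable sizes, this is $k/2^{O(\sqrt{\log n})}$. For a fixed dynamics we can take
$H=2$, unless the dynamics erases every plurality of size $o(n^{2/3})$ in $O(1)$ rounds
(Theorem~\ref{thm:fixed}). So, for all other fixed dynamics, the conjecture of
\cite{BCNPS} holds on every configuration up to a factor $n^{o(1)}$.

\smallskip
\emph{A matching dynamics.} The factor $2^{O(\sqrt{\log n})}$ in
Theorem~\ref{thm:lower} is necessary. For each constant $m\ge2$ we define a \emph{Wave
Dynamics} with $m+2$ undecided states, whose probabilities depend on $n$. If
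$k\le n^{2/5}$ and $\bar c_1\ge(1+\alpha)\bar c_2$, it reaches the target w.h.p.\ in
\[
O\Big(\big(1+\md(\bc)\cdot2^{-\sqrt{m\log n}/1000}\big)\log^3n\Big)
\]
rounds (Theorem~\ref{thm:upper}). The result is asymptotic, and we have not tried to
optimize the constants.

\smallskip
Together, the two bounds locate a threshold (Corollary~\ref{cor:main}). Under the same
assumptions on $k$ and on the bias, a dynamics in our class with $O(1)$ undecided states
can converge in polylogarithmic time if and only if $\log k=O(\sqrt{\log n})$. Beyond
the threshold, the optimal worst-case time is $k/2^{\Theta(\sqrt{\log n})}$ for every
constant $s\ge4$.

\medskip\noindent\textbf{Motivations and comparison to previous works.}
The fast protocols of \cite{BFGK,GP,EFKMT,BBB} all store control information next to
the color. The most economical ones use $\log k+4$ bits \cite{BFGK} and $\log k+O(1)$
bits \cite{GP}. Bankhamer et al.\ \cite{BBB} ask whether polylogarithmic time is
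possible ``using only constantly many additional states''. If this is read as $k+O(1)$
states, Corollary~\ref{cor:main} answers it for symmetric copying rules.

Most earlier time lower bounds concern a single rule, such as the Undecided-State
Dynamics \cite{BCNPS,EES,CMRSS} or a majority rule \cite{BCNPST,DA}. The closest general
result is due to d'Amore et al.\ \cite{DRSSV}. It covers all symmetric copying rules
with any number of samples per round, but allows no state other than the colors. We
allow one sample and arbitrary undecided states. These can implement oscillators and
clocks, and the Wave Dynamics shows that they change the answer. The $\Omega(k^2)$ bound
on the number of states in \cite{NR} applies to population protocols that never err,
and so does not cover our setting.

Our construction builds on two known ideas. The first is to alternate a round that
squares the community sizes with a period of regrowth \cite{BFGK,GP}; in \cite{GP}, some
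agents also give up their color to keep time. The second is to obtain long time scales
from a cycle of predator--prey epidemics, as in \cite{DK}. The new difficulty is that a
colored agent remembers nothing but its color, so it can never know the phase. Our lower
bound separates frequent states from rare ones, as do the impossibility results of
\cite{Doty,DK} for asynchronous systems. We use this separation to show that a round of
strong selection must repeat itself.

\section{Preliminaries}

Round $t$ leads from time $t$ to time $t+1$. In each round, every agent independently
samples one of the $n$ agents (possibly itself) uniformly at random. It then draws its
new state from a distribution determined by its own state and the sampled one. At time
$0$ all agents are colored. We assume that $2\le k\le n$ and that $n$ is large.

\begin{definition}\label{def:dyn}
An \emph{$s$-undecided dynamics} is such a rule on the state set $[k]\cup Q$, where
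$|Q|=s$, with three properties.
\begin{enumerate}
\item The new state is in $Q$, or is a color held by the agent or by its sample.
\item The rule is invariant under permutations of the colors.
\item An agent that samples its own color keeps it.
\end{enumerate}
The probabilities may depend on $n$ and $k$. If they do not, the dynamics is
\emph{fixed}.
\end{definition}

The third property says that the target is absorbing. By the first, a color that has
disappeared never returns.

\subsection{Basic definitions and regular rounds}

\noindent\textbf{Basic notation.}
Let $c_i$ be the current number of agents of color $i$, and put
\[
x_i=c_i/n,\qquad \rho=\sum_ix_i,\qquad y_i=x_i/\rho,\qquad y_{\max}=\max_iy_i .
\]
We call $y_i$ the \emph{share} of color $i$; it is $0$ if $\rho=0$. For any quantity
$z$, we write $z(t)$ for its value at time $t$, $z'$ for its value after the current
round, and $\hat z$ for the expectation of $z'$ given the current configuration. For
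$h\ge1$ let
\[
\md_h(\cc)=\sum_i\min\{1,c_i/c_1\}^h ,
\]
with $1/\md_h(\cc)=0$ if $c_1=0$. Then $\md_2(\bc)=\md(\bc)$ and $y_1\le1/\md_1(\cc)$.

The \emph{type} of an agent is its state if it is undecided, and $*$ if it is colored.
Let $z_\sigma$ be the fraction of agents of type $\sigma$, so that $z_*=\rho$. For a set
$S$ of types, let $e(S)=\sum_{\sigma\notin S}z_\sigma$; at time $t$ we write $e_t(S)$.
Let $P(\sigma,\sigma';\omega)$ be the probability that an agent of type $\sigma$ that
samples type $\sigma'$ moves to type $\omega$. When $\sigma=\sigma'=*$, this refers to
two \emph{different} colors.

For $\sigma\in Q$, let $\lambda_\sigma\in[0,2]$ be the probability that a colored agent
sampling $\sigma$ keeps its color, plus the probability that an agent in state $\sigma$
sampling a color copies it. Let $\lambda_*=P(*,*;*)$. Then
\begin{equation}\label{eq:mean}
\hat x_i=f_i\,x_i,\qquad f_i=A+(1-\lambda_*)x_i,\qquad
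A=\sum_\sigma\lambda_\sigma z_\sigma .
\end{equation}
Thus $A$ is the part of the growth rate that is common to all colors. Since
$\lambda_*\rho\le A\le\lambda_*\rho+2(1-\rho)$,
\begin{equation}\label{eq:f}
\max\{A,x_i\}\le f_i\le\min\{2,A+x_i\}.
\end{equation}

\noindent\textbf{Regular rounds.}
Consider the number $X$ of agents that have a given color, or one of two given colors,
or a type in a given set. A round is \emph{regular} if all these counts satisfy
\[
|X'-\hat X|\le\hat X^{1/2}\log n+\log^2n .
\]
We always have $s\le\log n$, so there are polynomially many counts. By Bernstein's
inequality, from any configuration a round is irregular with probability
$n^{-\omega(1)}$. We call such probabilities \emph{negligible}. Put
\[
\eps=n^{-0.02},\qquad\xi=n^{-0.95}.
\]
In a regular round, by the AM--GM inequality, each of the fractions $z=X/n$ satisfies
\begin{equation}\label{eq:reg}
|z'-\hat z|\le\eps\hat z+\xi .
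\end{equation}
We use (\ref{eq:reg}) without mention to pass from $\hat z$ to $z'$. It also gives
\begin{equation}\label{eq:top}
\rho'\ge n^{-0.8}\quad\Longrightarrow\quad
\rho\ge\rho'/3\ \text{ and }\ y_{\max}'\ge y_{\max}-3\eps .
\end{equation}
Indeed, $0.9\rho'\le\hat\rho\le2\rho$, and a largest color $i$ has
$\hat x_i\ge y_i\hat\rho$ by (\ref{eq:mean}).

\section{A lower bound for all $s$-undecided dynamics}

In this section $s\le\log\log\log n-4$, and
\[
B=2^{s+1},\qquad H=2^B,\qquad L=\big\lceil2\sqrt{B\log n}\,\big\rceil,\qquad
\gamma=2^{-4L},\qquad\theta=\gamma^{4^{B+1}} .
\]
Since $4^B\le\log^{1/4}n$, we have $B=o(L)$ and $\theta=n^{-o(1)}$. For constant $s$ we
have $\theta=2^{-\Theta(\sqrt{\log n})}$.

\subsection{The argument in a nutshell}

By (\ref{eq:mean}), the plurality gains quickly on the other colors only when $A$ is
small. Call a round \emph{sharp} if
\[
\rho>0\quad\text{and}\quad\hat\rho\le\theta\rho^2 .
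\]
In a round that is not sharp, the share $y_1$ grows by at most $2y_1^2/\theta$ in
expectation. A fast dynamics therefore needs sharp rounds.

Some of the first $B$ rounds may be sharp, as the first round of the Undecided-State
Dynamics often is. Each of them can at best square the ratios between the communities.

A later sharp round is fatal. There are only $B$ possible sets of frequent types, so
one of them occurs twice in the $B$ rounds leading up to it. This makes the rare types
follow a periodic pattern, and they need many rounds to become frequent again. In the
meantime the loss of colored agents recurs once per period. There are $L/B$ such losses,
each by a factor $2^{-L}$, and $2^{-L^2/B}\le n^{-4}$. This is the origin of the scale
$\sqrt{\log n}$.

\subsection{General bounds}

The next lemma has no error term, so it remains useful when very few agents are colored.

\begin{lemma}[Share Drift]\label{lem:share}
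If $\hat\rho>0$, then $\hat y_1\le y_1+2x_1^2/\hat\rho$.
\end{lemma}
\begin{proof}
Couple the round with an auxiliary one that differs in one respect: an agent that
samples its own color acts as if it had sampled a different color. Every agent that is
colored after the auxiliary round has a \emph{parent}, the agent whose color it kept or
copied. The law of the parents is invariant under permutations of the currently colored
agents. Hence, if the auxiliary round leaves $N$ colored agents, $N_1$ of them of color
$1$, then $\E[N_1/N;\,N>0]\le y_1$.

Let $C$ be the number of colored agents after the true round, and let $Y$ be the number
of agents of color $1$ that sample color $1$. An agent that is colored after the
auxiliary round has the same color after the true one. So $C\ge N$ and $c_1'\le N_1+Y$.
With $0/0=0$, this gives $y_1'\le N_1/N+Y/C$.

Fix an agent of color $1$, and let $X$ count the other agents that are colored after the
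true round. The agent samples color $1$ with probability $x_1$, independently of $X$,
and in that case $C=1+X$. As $X$ is a sum of independent indicators with
$\E X\ge n\hat\rho-1$,
\[
\E\frac1{1+X}=\int_0^1\E[a^X]\,da\le\int_0^1\exp(-(1-a)\E X)\,da
\le\min\Big\{1,\frac1{\E X}\Big\}\le\frac2{n\hat\rho}.
\]
Summing over the $nx_1$ agents of color $1$ gives $\E[Y/C]\le2x_1^2/\hat\rho$.
\end{proof}

\subsection{First rounds: \textit{A bounded head start}}

\begin{lemma}\label{lem:start}
For every configuration $\cc$ and every $h\ge1$,
\[
\E\Big[\frac1{\md_h(\cc')}\Big]\le\frac{(\log n)^{6h}}{\md_{2h}(\cc)}+n^{-\omega(1)} .
\]
If $A>0$, the same holds with $(A/2)^h\,\md_h(\cc)$ in place of $\md_{2h}(\cc)$.
\end{lemma}
\begin{proof}
Let $\mu_i=\hat c_i$. We may assume $\mu_1>0$. Put $M=\sum_i\min\{1,\mu_i/\mu_1\}^h$.
If $c_i\ge c_1$ then $\mu_i\ge\mu_1$. If $c_i<c_1$ then
$f_i/f_1\ge\max\{c_i/c_1,A/2\}$ by (\ref{eq:mean}) and (\ref{eq:f}). So $M$ is at least
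$\md_{2h}(\cc)$ and at least $(A/2)^h\md_h(\cc)$, and it suffices to prove the bound
with denominator $M$.

Let $\ell=\log^2n$, $\nu=\max\{1,\mu_1\}$, and
\[
Z_i=\min\{1,c_i'/(3\ell\nu)\}^h,\qquad Z=\sum_iZ_i .
\]
In a regular round $c_1'\le3\ell\nu$, so $\md_h(\cc')\ge\max\{1,Z\}$ whenever $c_1'>0$.

The second moment of $c_i'$ is at most $\mu_i^2+\mu_i$. By the Paley--Zygmund
inequality, $\Pb(c_i'\ge\mu_i/2)\ge1/8$ if $\mu_i\ge1$, and
$\Pb(c_i'\ge1)\ge\mu_i/2$ if $\mu_i<1$. In both cases, whether or not $\mu_1\ge1$,
\[
\E Z_i\ge\tfrac18(6\ell)^{-h}\min\{1,\mu_1\}\min\{1,\mu_i/\mu_1\}^h .
\]
If $\E Z\ge\ell$, then $Z\ge\E Z/2$ except with negligible probability, by
Lemma~\ref{lem:na}. If $\E Z<\ell$, then $1>\E Z/\ell$. So, outside a negligible event,
$c_1'>0$ implies $\md_h(\cc')\ge\E Z/\ell$. Since $\Pb(c_1'>0)\le\min\{1,\mu_1\}$, the
expectation in the statement is at most $8\ell(6\ell)^h/M+n^{-\omega(1)}$. Finally,
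$8\ell(6\ell)^h\le\ell^{3h}$.
\end{proof}

\subsection{Later rounds: \textit{Echoes of a sharp round}}

\begin{lemma}[Echo]\label{lem:echo}
Let $t\ge B$ be the first sharp round from time $B$ on. The probability that $t\le2n$
and some agent is colored at time $t+L+1$ is $O(n^{-1/2})$.
\end{lemma}
\begin{proof}
If $\rho(t)<n^{-3/4}$, the expected number of colored agents at time $t+1$ is at most
$n^{-1/2}$, and Markov's inequality applies. So suppose that $\rho(t)\ge n^{-3/4}$ and
that all rounds up to $3n$ are regular. By (\ref{eq:f}),
$\hat\rho\ge\max\{\rho A,\sum_ix_i^2\}$. Sharpness therefore gives
\[
A(t)\le\theta,\qquad y_{\max}(t)\le\sqrt\theta .
\]

\emph{Step 1: agents rarely sample their own color.}
Applying (\ref{eq:top}) backwards, we get $\rho\ge3^{-B}n^{-3/4}\ge n^{-0.8}$ and
$y_{\max}\le\sqrt\theta+3B\eps\le\gamma$ at all times in $[t-B,t]$. Going forwards,
$\rho(t+i)\le3^i\theta\le\gamma$ for $1\le i\le L$. Hence
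\begin{equation}\label{eq:same}
\textstyle\sum_ix_i^2\le\gamma\quad\text{at all times in }[t-B,t+L].
\end{equation}

\emph{Step 2: frequent types.}
For $0\le j\le B$ let
\[
\theta_j=\gamma^{4^{B-j}}\le\gamma,\qquad S_j=\{\sigma:z_\sigma(t-j)\ge\theta_j\}.
\]
We claim that, for $1\le j\le B$,
\begin{equation}\label{eq:closed}
\sigma,\sigma'\in S_j,\ \ \omega\notin S_{j-1}\quad\Longrightarrow\quad
P(\sigma,\sigma';\omega)<\theta_j .
\end{equation}
Otherwise $\hat z_\omega\ge\theta_j^3/2$ at time $t-j$. Here the factor $1/2$ covers the
case $\sigma=\sigma'=*$, in which pairs of different colors have density at least
$\rho^2(1-y_{\max})$. Regularity would then give
$z_\omega(t-j+1)\ge\theta_j^4=\theta_{j-1}$, that is, $\omega\in S_{j-1}$.

Now (\ref{eq:closed}) is a property of the rule, so we may use it at \emph{any} time
$\tau\in[t-B,t+L]$. An agent can end round $\tau$ outside $S_{j-1}$ in only three ways:
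it or its sample is outside $S_j$; it samples its own color; or it makes one of the
unlikely moves in (\ref{eq:closed}). By (\ref{eq:same}), the expected fraction of such
agents is at most $2e_\tau(S_j)+g$, where $g=(s+2)\gamma$. Thus
\begin{equation}\label{eq:leak}
e_{\tau+1}(S_{j-1})+g\le3\,\big(e_\tau(S_j)+g\big).
\end{equation}

\emph{Step 3: the echoes.}
There are only $B$ sets of types, so $S_a=S_b$ for some $0\le a<b\le B$. Put
$\kappa=b-a$ and fix an integer $i$ with $1\le i\le L/\kappa$. Start from
$e_{t-b}(S_b)\le g$ and apply (\ref{eq:leak}) in consecutive rounds as follows. Let the
index descend from $b$ to $a$ and reset it to $b$; do this $i$ times; then let it
descend to $0$. This takes $b+i\kappa$ rounds, so
\[
e_{t+i\kappa}(S_0)\le2g\cdot3^{B+L}\le2^{-2L}.
\]
Every $\sigma\in S_0$ has $\lambda_\sigma\le A(t)/\theta_0\le\theta^{3/4}\le\gamma$. So,
at time $t+i\kappa$,
\[
\hat\rho/\rho\le A+\rho\le\gamma+2\cdot2^{-2L}+\gamma\le2^{-L},
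\]
where $\hat\rho/\rho$ is read as $0$ if $\rho=0$. At time $t$ the same bound holds by
sharpness. We have found at least $L/B$ times in $[t,t+L]$ with
$\hat\rho/\rho\le2^{-L}$, and $\hat\rho/\rho\le2$ at the other times. The product of
these ratios over $[t,t+L]$ is thus at most $2^{L-L^2/B}\le n^{-3}$.

By Lemma~\ref{lem:product} with $K=n$, except with probability $1/n$, the number of
colored agents at time $t+L+1$ is at most $n^2$ times that product. It is then zero.
\end{proof}

\subsection{The convergence time}

\begin{theorem}\label{thm:lower}
Let $s\le\log\log\log n-4$. For every $s$-undecided dynamics, every initial
configuration $\bc$ and every integer $T\ge1$,
\begin{equation}\label{eq:lower}
\Pb(\text{the target is reached within $T$ rounds})
\le\frac{6T}{\theta^2\,\md_H(\bc)}+O(n^{-1/2}).
\end{equation}
\end{theorem}
\begin{proof}
We may assume $T\le n$, since $\md_H(\bc)\le n$. Apply Lemma~\ref{lem:start} to rounds
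$B-1,B-2,\dots,0$ with $h=1,2,\dots,2^{B-1}$. This gives
\begin{equation}\label{eq:yB}
\E[y_1(B)]\le\frac{(\log n)^{6H}}{\md_H(\bc)}+n^{-\omega(1)}
\le\frac1{\theta\,\md_H(\bc)} .
\end{equation}
Run the process from time $B$ to time $B+T$, and stop it as soon as
$y_1\ge\theta/(2T)$, or $\rho=0$, or the coming round is sharp. Before the stop,
Lemma~\ref{lem:share} gives $\hat y_1\le y_1+2y_1^2/\theta\le(1+1/T)y_1$. As
$(1+1/T)^T\le3$, the probability of stopping with $y_1\ge\theta/(2T)$ is at most
$(6T/\theta)\,\E[y_1(B)]$.

If the target is reached by time $T$, then $y_1(B+T)=1$ and colored agents exist
forever. So either the process stops with $y_1\ge\theta/(2T)$, or the event of
Lemma~\ref{lem:echo} occurs.
\end{proof}

The exponent $H$ accounts for rules that square the communities several times at the
start. A fixed rule that does so cannot handle small pluralities.

\begin{theorem}\label{thm:fixed}
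Let $s$ be a constant. Every fixed $s$-undecided dynamics has at least one of the
following properties.
\begin{enumerate}
\item[(i)] From every initial configuration with $\bar c_1=o(n^{2/3})$, color $1$
disappears within $B$ rounds with probability $1-o(1)$.
\item[(ii)] From every initial configuration, (\ref{eq:lower}) holds with $\md(\bc)$ in
place of $\md_H(\bc)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\Sigma_0=\{*\}$, and let $\Sigma_{t+1}$ be the set of types $\omega$ with
$P(\sigma,\sigma';\omega)>0$ for some $\sigma,\sigma'\in\Sigma_t$. Call $t<B$
\emph{barren} if $\lambda_\sigma=0$ for all $\sigma\in\Sigma_t$. This depends only on the
rule. Put $\zeta=\bar c_1/n+\xi$. If the first $B$ rounds are regular, then
$\max_ix_i=O(\zeta)$ up to time $B$.

Suppose that there are two barren times. The expectation of $e_{t+1}(\Sigma_{t+1})$ is at
most $2e_t(\Sigma_t)+\sum_ix_i^2$, so by induction $e_t(\Sigma_t)=O(\zeta)$ for $t\le B$.
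Hence $f_1\le A+x_1=O(\zeta)$ at barren times, and $\prod_{t<B}f_1(t)=O(\zeta^2)$. By
Lemma~\ref{lem:product}, color $1$ is present at time $B$ with probability
$O(\bar c_1\zeta^2)+n^{-\omega(1)}$. This proves (i).

Suppose now that there is at most one barren time. If $\bar c_1\ge n/\log n$, then
$\md(\bc)\le n/\bar c_1\le\log n$ and the bound in (ii) is trivial. Otherwise
$\sum_ix_i^2=o(1)$ up to time $B$. By induction, every type in $\Sigma_t$ then has
density $\Omega(1)$ at time $t\le B$. So $A(t)=\Omega(1)$ at each time $t<B$ that is not
barren. Apply the first bound of Lemma~\ref{lem:start}, with $h=1$, at the barren time.
Apply the second bound with $h=2$ before it and with $h=1$ after it. If no time is
barren, use $h=1$ throughout and $\md_1\ge\md_2$. We obtain
$\E[y_1(B)]\le(\log n)^{O(1)}/\md(\bc)$, which replaces (\ref{eq:yB}) in the previous
proof.
\end{proof}

\noindent\textbf{Remark.}
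Suppose that each agent skips each round independently with probability $q>0$. Then
$\hat\rho\ge q\rho$, and Lemma~\ref{lem:share} gives $\hat y_1\le y_1+2y_1^2/q$ from time
$0$ on. The same stopping argument bounds the probability of success within $T$ rounds
by $6T\bar c_1/(qn)$, for \emph{any} number of undecided states. The speed-up of the
next section therefore depends on synchrony.

\section{The Wave Dynamics}

Fix constants $m\ge2$ and $\alpha>0$; hidden constants may depend on both. Throughout
this section, $k\le n^{2/5}$ and $\bar c_1\ge(1+\alpha)\bar c_2$. Put
\[
D=\tfrac1{10}\sqrt{m\log n},\qquad p=2^{-D},\qquad\varphi=p^{1/100},\qquad
\delta=D^{-1/2},\qquad\pi=\frac1{n\log^2n}.
\]
There are $m+2$ undecided states: the usual one $\sU$, the \emph{wave} states
$\sW_0,\dots,\sW_{m-1}$ (indices are taken modulo $m$), and a \emph{recovery} state
$\sR$. The rule is given in Table~\ref{tab:rule}.

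\begin{table}[h]
\centering
\begin{tabular}{|c||l|l|}
\hline
agent & sample & new state\\
\hline\hline
color $i$ & another color & $\sW_0$ with probability $\pi$ (a \emph{seed}), else $\sU$\\
 & $\sW_0$ & $\sW_1$\\
\hline
$\sU$ & color $i$ & color $i$\\
 & $\sW_j$ & $\sW_{j+1}$\\
\hline
$\sW_j$ & $\sR$ & $\sR$\\
 & anything else & $\sR$ with probability $p$, else $\sW_{j+1}$\\
\hline
$\sR$ & a color or $\sU$ & $\sU$ with probability $\delta$, else $\sR$\\
\hline
\end{tabular}
\caption{The Wave Dynamics. In the cases not listed, the agent keeps its state.}
\label{tab:rule}
\end{table}

\subsection{The process in a nutshell}

The process alternates between two phases.

\smallskip\noindent\textbf{First phase: \textit{Calm}.}
Almost all agents run the Undecided-State Dynamics, and the colored population grows
back to a constant fraction. A seed occasionally starts an epidemic of wave agents. All
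descendants of one seed have the same index at all times.

\smallskip\noindent\textbf{Second phase: \textit{The wave}.}
The epidemic takes over. Once in $m$ rounds, nearly all agents are in state $\sW_0$, and
sampling one's own color becomes a significant advantage. The state $\sR$ ends this after
$O(D)$ rounds. Each of the $O(D/m)$ deep losses costs a factor of at most about $2^D$,
so the colors survive. The wave agents then die out, and $\sR$ slowly gives way to $\sU$.

\subsection{General bounds}

Let $u,w_j,r$ be the fractions of agents in $\sU,\sW_j,\sR$. Put $w=\sum_jw_j$ and
$v=u+\rho$, so that $v+w+r=1$. Let $\chi=\rho^2-\sum_ix_i^2$. The table gives
\begin{align}
&f_i=A+x_i,\qquad A=2u+r+w-w_0\ge1-\rho-w_0,\label{eq:A}\\
&\hat u=u(u+r)+(1-\pi)\chi+\delta rv,\label{eq:u}\\
&w_j\big(1-p-r+v\,\mathbf 1_{j=0}\big)\le\hat w_{j+1}\le2w_j+\pi,\qquad
\hat w\le w(w+2v)+\pi,\label{eq:w}\\
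&\max\{pw,\ r(1+w-\delta v)\}\le\hat r\le r(1+w-\delta v)+pw,\label{eq:r}\\
&v(1-w+\delta r)-\pi\le\hat v\le v(1-w_0+\delta r).\label{eq:v}
\end{align}
The terms $\pi$ in (\ref{eq:w}) and (\ref{eq:v}) account for seeds.
Lemmas~\ref{lem:cube}--\ref{lem:strike} are deterministic statements about executions
whose rounds are all regular. Note that $p$, $\varphi$ and $\delta$ are $n^{-o(1)}$, and
hence much larger than $\eps$ and $\xi$.

\begin{lemma}\label{lem:cube}
If $t\ge1$ and $\rho(t)\ge n^{-0.1}$, then $\rho(t+1)\ge\rho(t)^3/20$.
\end{lemma}
\begin{proof}
We use (\ref{eq:top}). If $y_{\max}(t-1)\le1/2$, then
$\chi(t-1)\ge\rho(t-1)^2/2\ge\rho(t)^2/18$. So at time $t$ we have $u\ge\rho^2/20$ and
$\hat\rho\ge2u\rho\ge\rho^3/10$. Otherwise $y_{\max}(t)\ge1/3$, and
$\hat\rho\ge\rho^2/9$ at time $t$.
\end{proof}

\begin{lemma}[Survival]\label{lem:survive}
Let $1\le t_1\le t\le t_1+\log^2n$ and $\rho(t_1)\ge10^{-5}$. Suppose that there is an
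interval $I$ of at most $3D$ times such that, on $[t_1,t)\setminus I$, the values of $w$
are at most $1/3$ and have sum $O(1)$. Then $\rho(t)\ge n^{-0.04}$.
\end{lemma}
\begin{proof}
Let $b=\log^{-2}n$, and let $t^*$ be the last time in $[t_1,t]$ with $\rho\ge b$. We may
assume $t^*<t$. Then $\rho(t^*+1)\ge b^3/20$ by Lemma~\ref{lem:cube}. Since
$\rho'\ge(1-\eps)A\rho-\xi$, it suffices to show that
\[
\prod_{t^*<\tau<t}\min\{1,A(\tau)\}\ge n^{-0.03-o(1)} .
\]
At these times $A\ge1-b-w_0$. If $w\le1/3$, this is at least $\exp(-2(b+w))$. So the
times outside $I$ contribute a factor $\Omega(1)$.

Call $\tau\in I\cap(t^*,t)$ \emph{deep} if $A(\tau)<2^{-m-3}$. At a deep time $w>1/3$.
Hence $w(\tau-1)\ge1/7$ by (\ref{eq:w}), and $A(\tau)\ge r(\tau)\ge p/8$ by
(\ref{eq:r}). Moreover $w_j(\tau)<2^{-m-3}$ for all $j\ne0$, by (\ref{eq:A}). By
(\ref{eq:w}) it follows that $w_0(\tau+i)\le1/8$ for $1\le i<m$. Deep times are therefore
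at least $m$ apart, and $I$ contributes a factor of at least
\[
(p/8)^{3D/m+1}\cdot2^{-3D(m+3)}=2^{-3D^2/m-O(D)}=n^{-0.03-o(1)}.\qedhere
\]
\end{proof}

\subsection{First phase: \textit{Calm}}

Call a time $t_0\ge1$ \emph{calm} if $w\le n^{-0.9}$, $r\le p$ and $\rho\ge n^{-0.41}$.
Time $1$ is calm, because at time $0$ we have $\hat\rho\ge1/k$, $\hat w\le\pi$ and
$\hat r=0$. Given a calm time $t_0$, let $t_1$ be the first later time with
$w>n^{-0.1}$, or $\infty$ if there is none.

\begin{lemma}\label{lem:calm}
We have $t_1>t_0+0.7\log n$. On $[t_0,t_1]$ we have $r\le p$ and
$\rho\ge\min\{\rho(t_0),10^{-5}\}$. On $[t_0+0.6\log n,\,t_1]$ we have $\rho\ge10^{-5}$.
\end{lemma}
\begin{proof}
By (\ref{eq:w}), $w+2\xi$ grows by a factor of at most $2.1$ per round. This gives the
first claim. Before $t_1$, if $r\le p$ then $v\ge1/2$, and (\ref{eq:r}) gives
$\hat r\le p(1+2n^{-0.1}-\delta/2)$; so $r'\le p$. If $\rho<1/10$, then
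$A\ge2u\ge1.8-o(1)$ and $\rho'\ge1.7\rho$. If $\rho\ge1/10$, then $\rho'\ge10^{-5}$ by
Lemma~\ref{lem:cube}. The claims on $\rho$ follow, since $0.6\log1.7>0.41$.
\end{proof}

\subsection{Second phase: \textit{The wave}}

The next lemma makes no assumption on the indices of the wave agents. It thus also
covers waves that come from several seeds.

\begin{lemma}\label{lem:wave}
If $t_1<\infty$, there are stopping times
$t_1<t_2<t_3<t_4<t_5\le t_1+O(\log^{5/4}n)$ such that:
\begin{enumerate}
\item[(a)] $v(t_2)\le1/2$, $t_3=t_2+\lfloor D/3\rfloor$, and $r\le\sqrt p$ on
$[t_1,t_3]$;
\item[(b)] the product of $w+2v$ over $[t_3,t_4)$ is $n^{-\omega(1)}$;
\item[(c)] $\rho\ge n^{-0.04}$ on $[t_1,t_5]$, and $t_5$ is calm.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Rise.} Let $t_2$ be the first time after $t_1$ with $v\le1/2$ or $r>\sqrt p$. In
$m$ consecutive rounds every index passes through $0$ once. So (\ref{eq:w}) gives
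$w(t+1)\ge(1-o(1))w(t)$ and $w(t+m)\ge1.4\,w(t)$, as long as these times lie in
$[t_1,t_2]$. Since $w\le1$, three things follow: $t_2-t_1=O(\log n)$; the sum of $w$ over
$[t_1,t_2]$ is $O(1)$; and $w\le1/3$ on $[t_1,t_2-4m]$. By (\ref{eq:r}),
\[
r'+p\le(1+2\eps)(1+w)(r+p).
\]
Hence $r=O(p)$ on $[t_1,t_2]$, and so $v(t_2)\le1/2$. The same inequality gives
$r\le O(p)\cdot2.1^{D/3}\le\sqrt p$ up to $t_3=t_2+\lfloor D/3\rfloor$. This proves (a).

\emph{Crest.} On $[t_2,t_3]$, (\ref{eq:v}) gives $v\le1/2+o(1)$, and so $w\ge0.49$. By
(\ref{eq:w}), the values of $w_0$ at any $m$ consecutive times of this interval sum to
at least $0.48$. Then (\ref{eq:v}) gives $v(t+m)\le\frac23v(t)+O(\xi)$. Therefore
\[
v(t_3)\le\eta^2,\qquad\text{where }\eta=2^{-D/(12m)} .
\]
Also $r(t_3)\ge p/3$, by (\ref{eq:r}).

\emph{Fall.} We always have $v'\le(1+2\delta)v+\xi$. So $v\le\eta$ for
$\Omega(D/\delta)=\Omega(D^{3/2})$ rounds after $t_3$, which covers all the times in this
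paragraph. While $r\le1/2$ we have $w\ge1/2-\eta$, and $r'\ge1.4r$ by (\ref{eq:r}). Thus
$r>1/2$, and hence $w<1/2$, at some time before $t_3+2.1D$. From then on (\ref{eq:w})
gives $w'\le0.6w+2\xi$. So $w\le1/3$ after one round, and $w\le\eta$ after $O(D)$ rounds.
Let $t_4$ come $\lceil D^{5/4}\rceil$ rounds after $w$ first drops to $\eta$ or below.
The product in (b) is at most
\[
2^{O(D)}(3\eta)^{D^{5/4}}=2^{-\Omega(D^{9/4})}=n^{-\omega(1)} .
\]
In these last rounds $w'\le4\eta w+2\xi$, so $w(t_4)\le5\xi$.

\emph{Recovery.} From $t_4$ on, as long as $v\le1/4$, we still have $w'\le0.6w+2\xi$ and
so $w\le5\xi$. Lemma~\ref{lem:survive}, with $I=[t_2-4m,\,t_3+2.1D+1]$, shows that
$v\ge\rho\ge n^{-0.04}$ during this period, at least until time $t_1+\log^2n$. Then
(\ref{eq:v}) gives $v'\ge(1+\delta/2)v$. So $v$ exceeds $1/4$ within
$O(\delta^{-1}\log n)=O(\log^{5/4}n)$ rounds, and at that time $r<3/4$.

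In the next $O(D/\delta)=o(\log n)$ rounds, $w\le n^{-0.95+o(1)}\le n^{-0.9}$. While
$p<r\le3/4$ we have $v\ge1/5$, and $r'\le(1-\delta/6)r$ by (\ref{eq:r}). So $r\le p$
within $O(D/\delta)$ rounds; let $t_5$ be the first such time. Lemma~\ref{lem:survive}
applies to every $t\in[t_1,t_5]$ with the same $I$, which proves (c).
\end{proof}

Starting from $t_0=1$, and taking each $t_5$ as the next $t_0$, we divide time into
\emph{calm phases} $[t_0,t_1)$ and \emph{wave phases} $[t_1,t_5)$. A wave is
\emph{coherent} if all wave agents have the same index at time $t_1$ and no seed appears
in the rounds from $t_1$ to $t_3$.

\begin{lemma}[Strike]\label{lem:strike}
In a coherent wave, $A\le\varphi\rho$ at some time in $[t_1,t_3]$.
\end{lemma}
\begin{proof}
Up to time $t_3$, all wave agents share one index. Call a time a \emph{strike} if this
index is $0$. Strikes are exactly $m$ rounds apart. At a strike $A=2u+r$, and at any
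other time $A\ge1-\rho$. Suppose that $A>\varphi\rho$ throughout $[t_1,t_3]$, and recall
that $r\le\sqrt p=\varphi^{50}$ there.

By (\ref{eq:v}), $\hat v\le v(v+2r)$ at a strike and $\hat v\le v(1+r)$ at other times.
Hence $v(t+m)\le1.1\,v(t)^2$ while $v(t)\ge\varphi^4$. As $v(t_2)\le1/2$, we get
$\rho\le v\le\varphi^4$ within $O(\log D)$ rounds of $t_2$. Let $\tau>t_1$ be the first
time with $\rho\le\varphi^4$, and let $t^*>\tau$ be the next strike. Then
$t^*\le\tau+m\le t_3$.

Our assumption gives $\hat\rho\ge\varphi\rho^2$. So $\rho(\tau)=\Omega(\varphi^9)$ and
$\rho(\tau+1)=\Omega(\varphi^{19})$. No time strictly between $\tau$ and $t^*$ is a
strike. Therefore
\[
\rho=\Omega(\varphi^{19})\ \text{ on }[t_1,t^*],\qquad
\rho=O(\varphi^4)\ \text{ on }[\tau,t^*].
\]
In particular $r=o(\rho^2)$ on $[t_1,t^*]$. On this interval, (\ref{eq:u}) and
(\ref{eq:A}) give
\[
u'\le(1+\eps)u^2+1.5\rho^2,\qquad\rho'\ge(1-2\eps)\,\rho\max\{2u,\varphi\rho\}.
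\]
It follows that $u'/\rho'\le0.6\,u/\rho+2/\varphi$. Since $u/\rho\le10^5$ at time $t_1$,
we have $u/\rho\le5/\varphi$ on all of $[t_1,t^*]$. Hence
\[
u(t^*)=O\big(\rho(t^*-1)^2/\varphi^2\big)=O\big(\varphi^2\rho(t^*-1)\big).
\]
As $m\ge2$, time $t^*-1$ is not a strike, so $\rho(t^*)\ge\rho(t^*-1)/2$. Thus
$A=2u+r=O(\varphi^2\rho)$ at time $t^*$, a contradiction.
\end{proof}

\subsection{Many waves: \textit{From selection to consensus}}

Call a time \emph{selective} if $A\le\varphi\rho$ or $\max_ix_i\ge10^{-5}/2$.

\begin{lemma}\label{lem:often}
Condition on any regular history up to a time $t\ge1$. Each of the following events has
probability $\Omega(1)$.
\begin{enumerate}
\item[(a)] Within $O(\log^{5/4}n)$ rounds, the process is in a calm phase with $w=0$.
\item[(b)] Within $O(\log^2n)$ rounds, there is a selective time.
\end{enumerate}
\end{lemma}
\begin{proof}
We first show that, from any time of a calm phase with $w>0$, the phase ends within
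$O(\log n)$ rounds with probability $\Omega(1)$. Follow one nonempty class of wave
agents as its index advances, and let $N$ be its size. In each round, each member leaves
with probability at most $p+r\le2p$. By Markov's inequality, with probability $1-o(1)$
the class loses less than a $\sqrt p$ fraction of its members in each of the
$O(\log n)$ rounds. When its index is $0$, it gains a binomial number of agents with
mean $vN\ge0.99N$. This number exceeds $N/2$ with probability at least $1-\exp(-N/10)$.
So, with probability at least
\[
\prod_{i\ge0}\big(1-\exp(-1.4^i/10)\big)-o(1)=\Omega(1),
\]
the class grows by a factor $1.4$ every $m$ rounds until the phase ends. This proves the
claim. Note also that a seed appears in a given period of $O(\log^{5/4}n)$ rounds with
probability $o(1)$.

(a) By Lemma~\ref{lem:wave}, the process is in a calm phase within $O(\log^{5/4}n)$
rounds. Suppose that $w>0$ at that time. With probability $\Omega(1)$, a wave phase
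starts within $O(\log n)$ rounds and no seed appears before it ends. Without seeds, the
expected number of wave agents changes by a factor of at most $w+2v$ per round. By
Lemma~\ref{lem:wave}(b) and Lemma~\ref{lem:product}, except with probability $1/n$, we
then have $w(t_4)=0$, and so $w(t_5)=0$.

(b) Start from the outcome of (a). With probability $1-o(1)$, no seed appears in the
next $\lceil\log n\rceil$ rounds. After them, $\rho\ge10^{-5}$ for the rest of the phase.
If such a time is not selective, then $\chi\ge\rho(\rho-\max_ix_i)=\Omega(1)$, and a seed
appears in that round with probability $\Omega(\log^{-2}n)$. So, with probability
$\Omega(1)$, a selective time or a seed occurs within $\lceil\log^2n\rceil$ further
rounds. All seeds of one round have the same index. With probability $\Omega(1)$ they
start a wave phase within $O(\log n)$ rounds, and no other seed appears before it ends.
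This wave is coherent, and Lemma~\ref{lem:strike} applies.
\end{proof}

\begin{lemma}[Bias]\label{lem:bias}
Except with negligible probability, at all times $1\le t\le n^{0.41}$,
\[
x_i\le\frac{x_1}{1+\alpha}\ \ (i\ne1),\qquad y_1\ge\frac1{2\,\md(\bc)},\qquad
\prod_{\tau<t}f_1(\tau)\le2n .
\]
\end{lemma}
\begin{proof}
Let $J$ be $\{1\}$, $\{1,i\}$ or $[k]$, and put $x_J=\sum_{j\in J}x_j$. Write
$x_J'=\hat x_J(1+d_\tau)$ in round $\tau$, and let $\mu_\tau=n\hat x_1\le n\hat x_J$.
Consider the times $t$ that satisfy
\begin{equation}\label{eq:var}
\sum_{\tau<t}1/\mu_\tau\le n^{-0.13}.
\end{equation}
Whether (\ref{eq:var}) holds is known at time $t-1$. For $a=\pm n^{0.06}$,
Lemma~\ref{lem:bern} bounds the conditional expectation of $\exp(ad_\tau)$ by
$\exp(a^2/\mu_\tau)$. By Lemma~\ref{lem:product}, except with negligible probability,
$|\sum_{\tau<t}d_\tau|\le n^{-0.05}$ at all these times and for all $J$. In regular
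rounds $d_\tau^2\le4\log^2n/\mu_\tau$. Hence $\prod_{\tau<t}(1+d_\tau)=1+o(1)$, uniformly
in $t$ and $J$.

We now use induction on $t$. Suppose that color $1$ is largest at all times before $t$.
Then $\mu_\tau\ge n\hat\rho/k\ge n\rho(\tau+1)/(2k)$ for $\tau<t$. By
Lemmas~\ref{lem:calm} and~\ref{lem:wave}, $\rho\ge n^{-0.41}$ up to time $\log n$, and
$\rho\ge n^{-0.04}$ afterwards. So the sum in (\ref{eq:var}) is at most
$2n^{-0.19}\log n+2n^{-0.15}$, and (\ref{eq:var}) holds.

Taking $J=\{1\}$ gives $x_1(t)=(1+o(1))\,x_1(0)\prod_{\tau<t}f_1(\tau)$, which implies
the third claim. Next, $\hat x_J/x_J\le f_1$ before time $t$, and $\hat x_j=x_j^2$ at
time $0$. Therefore
\[
\frac{x_J(t)}{x_1(t)}\le(1+o(1))\sum_{j\in J}\Big(\frac{\bar c_j}{\bar c_1}\Big)^2 .
\]
For $J=[k]$ this gives the second claim. For $J=\{1,i\}$ it gives
$x_i/x_1\le(1+\alpha)^{-2}+o(1)$, which proves the first claim and completes the
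induction.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $m\ge2$ and $\alpha>0$ be constants, let $k\le n^{2/5}$, and let
$\bar c_1\ge(1+\alpha)\bar c_2$. The Wave Dynamics, which has $k+m+2$ states, reaches
the target w.h.p.\ within
\[
O\Big(\big(1+\md(\bc)\cdot2^{-\sqrt{m\log n}/1000}\big)\log^3n\Big)
\]
rounds.
\end{theorem}
\begin{proof}
The claimed time is $O((1+\varphi\,\md(\bc))\log^3n)=o(n^{0.41})$. We stop the process
if a round is irregular or the conclusion of Lemma~\ref{lem:bias} fails. This has
negligible probability.

Let $N$ be the number of agents with a color other than $1$. Put $G=x_1/f_1$ and
$\beta=\alpha/(1+\alpha)$. Then
\[
\hat N\le N\Big(A+\frac{x_1}{1+\alpha}\Big)=Nf_1\,(1-\beta G).
\]
By Lemma~\ref{lem:product} with $K=n$, and by Lemma~\ref{lem:bias}, w.h.p.
\[
N(t)\le2n^3\exp\Big(-\beta\sum_{\tau<t}G(\tau)\Big)\qquad\text{for all }t\le n^{0.41}.
\]
At a selective time, either $G\ge y_1/(y_1+\varphi)\ge1/(1+2\varphi\,\md(\bc))$, or
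$G\ge x_1/2=\Omega(1)$. So $N=0$ after $O((1+\varphi\,\md(\bc))\log n)$ selective times.
Divide time into windows of $\Theta(\log^2n)$ rounds. By Lemma~\ref{lem:often}(b) and the
Chernoff bound, $O((1+\varphi\,\md(\bc))\log n)$ windows contain that many selective
times w.h.p.

Once $N=0$, no seed can appear. By $O(\log n)$ applications of Lemma~\ref{lem:often}(a),
the process w.h.p.\ reaches a calm phase with $w=0$, and this phase never ends. There
$\hat r\le(1-\delta/2)r$, so w.h.p.\ $r=0$ after $O(\delta^{-1}\log n)$ rounds. From then
on $\hat u=u(1-\rho)$, with $\rho\ge10^{-5}$ by Lemma~\ref{lem:calm}. So w.h.p.\ $u=0$
after $O(\log n)$ more rounds.
\end{proof}

We now combine the two bounds. Say that a dynamics \emph{has time $T$} if it reaches the
target w.h.p.\ within $T$ rounds from every configuration with $k$ colors and
$\bar c_1\ge(1+\alpha)\bar c_2$.

\begin{cor}\label{cor:main}
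Let $\alpha>0$ be a constant and let $2\le k=k(n)\le n^{2/5}$. Consider $s$-undecided
dynamics whose probabilities may depend on $n$ and $k$.
\begin{enumerate}
\item[(a)] Polylogarithmic time is possible with some constant $s$ if and only if
$\log k=O(\sqrt{\log n})$.
\item[(b)] If $s\ge4$ is a constant and $\log k=\omega(\sqrt{\log n})$, the optimal time
is $k/2^{\Theta(\sqrt{\log n})}$.
\item[(c)] If $k=n^{\Omega(1)}$ and $s\le\log\log\log n-4$, every dynamics needs time
$k^{1-o(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
Choose $\bc$ with $\bar c_1\ge(1+\alpha)\bar c_2$ and $\bar c_k\ge\bar c_1/(2+2\alpha)$.
Then $\md_H(\bc)\ge(2+2\alpha)^{-H}k\ge\theta k$, and Theorem~\ref{thm:lower} gives
$T=\Omega(\theta^3k)$. This proves all three lower bounds. The upper bounds follow from
Theorem~\ref{thm:upper} and $\md(\bc)\le k$, with a large enough constant $m$ in (a) and
with $m=2$ in (b).
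\end{proof}

\section{Open Problems}

The probabilities of the Wave Dynamics depend on $n$. We do not know whether a fixed
dynamics can achieve the same speed-up, or whether two or three undecided states are
enough for it. For $k=n^{\Omega(1)}$, it would be interesting to find the least number
of undecided states that allows polylogarithmic time; Corollary~\ref{cor:main} shows
only that it exceeds $\log\log\log n-4$.

Our lower bound uses the symmetry between colors in an essential way. It remains open
whether $k+O(1)$ states allow polylogarithmic time for polynomially many colors when the
rule may use their names, for example by comparing them in a fixed order.

\appendix
\section{Appendix}

We collect the standard tools used above.

\begin{lemma}[Bernstein and Chernoff bounds]\label{lem:bern}
Let $X$ be a sum of independent indicators with mean $\mu>0$. For $b>0$ and
$|a|\le\mu$,
\[
\Pb(|X-\mu|\ge b)\le2\exp\Big(-\frac{b^2}{2(\mu+b/3)}\Big),\qquad
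\Pb(X\le\mu-b)\le\exp\Big(-\frac{b^2}{2\mu}\Big),
\]
and $\E\exp\big(a(X-\mu)/\mu\big)\le\exp(a^2/\mu)$.
\end{lemma}

\begin{lemma}[Negative association, see \cite{DR}]\label{lem:na}
Throw balls independently into bins, not necessarily with the same distribution. Let
$Z_i\in[0,1]$ be a nondecreasing function of the load of bin $i$, and let $Z=\sum_iZ_i$.
Then the $Z_i$ are negatively associated, and $\Pb(Z\le\E Z/2)\le\exp(-\E Z/8)$.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $X_t$ and $F_t$ be nonnegative and adapted to a filtration $(\mathcal F_t)$, with
$\E[X_{t+1}\mid\mathcal F_t]\le F_tX_t$. Let $t_0$ be a stopping time and let $K\ge1$.
With probability at least $1-1/K$,
\[
X_t\le K\,X_{t_0}\prod_{t_0\le\tau<t}F_\tau\qquad\text{for all }t\ge t_0 .
\]
\end{lemma}
\begin{proof}
With $0/0=0$, the ratio $X_t/(X_{t_0}\prod_{t_0\le\tau<t}F_\tau)$ is a nonnegative
supermartingale that starts at a value of at most $1$. Apply the maximal inequality.
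\end{proof}

\end{document}
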